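# Self-Adaptive Proximal Algorithms for Split Variational Inclusions at the Reflection Endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Kesornprom and Cholamjiak solve split variational inclusions with the stepsize $\rho_nf_n/(\|g_n\|^2+\theta_n)$, where $\rho_n$ stays in a compact subset of $(0,4)$ and the safeguard $\theta_n\in(0,1)$ prevents division by zero. We ask whether the safeguard alone can produce convergence at the endpoint $\rho_n=4$. For nonincreasing $\theta_n$ and solvable problems, we obtain three exact answers. Convergence holds for all finite-dimensional problems if and only if $\sum\theta_n=\infty$. Weak convergence holds for all split feasibility problems in Hilbert spaces if and only if $\inf_n\theta_n^2\sum_{k\le n}\theta_k^{-1}>0$. It holds for all split variational inclusions, with resolvent parameters bounded away from zero but possibly unbounded, if and only if $\inf\theta_n>0$. The anchored algorithm with nonsummable weights $\alpha_n$ converges strongly if $\alpha_n=o(\theta_n)$, and $o$ cannot be replaced by $O$.

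**Keywords:** split variational inclusion problem; split feasibility problem; self-adaptive stepsize; reflection; weak convergence

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $B_i$ be maximal monotone on $H_i$. The split variational inclusion problem (SVIP) of Moudafi [1] asks for a point of
$$\Omega=\{x\in H_1:0\in B_1x,\ 0\in B_2(Ax)\}.$$
All problems in this paper are assumed to have $\Omega\ne\emptyset$. If $B_1$ and $B_2$ are the normal cones of closed convex sets $C$ and $Q$, we obtain the split feasibility problem (SFP) of Censor and Elfving [2]. The resolvents $J^B_\beta=(I+\beta B)^{-1}$ are then the projections $P_C$ and $P_Q$.

The method of Byrne et al. [3] for the SVIP needs a bound on $\|A\|$. For the SFP, López et al. [4] avoided this by a stepsize of Polyak's type [5]. In 2019, Suantai, Kesornprom and Cholamjiak [6] used such a stepsize for the SVIP, with a term $\theta_n\in(0,1)$ added to the denominator. We call this term the *safeguard*. Given $x_n$, put
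$$r_n=(I-J^{B_2}_{\beta_n})Ax_n,\qquad f_n=\tfrac12\|r_n\|^2,\qquad g_n=A^*r_n,$$
$$\gamma_n=\frac{\rho_nf_n}{\|g_n\|^2+\theta_n},\qquad w_n=J^{B_1}_{\beta_n}(x_n-\gamma_ng_n).$$

**Algorithm 1.** Starting from $x_1\in H_1$, set $x_{n+1}=w_n$.

**Algorithm 2.** Given $x_1,u\in H_1$ and $\alpha_n\in(0,1)$, set $x_{n+1}=\alpha_nu+(1-\alpha_n)w_n$.

**Theorem 1** ([6], Theorems 5 and 6). *Let $\inf\beta_n>0$, $\inf\rho_n(4-\rho_n)>0$ and $\theta_n\to0$. Then Algorithm 1 converges weakly to a point of $\Omega$. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then Algorithm 2 converges strongly to $P_\Omega u$.*

The gap between $\rho_n$ and $4$ is a standard hypothesis. It appears in [4] and in the general theory of Cegielski, Reich and Zalas [7]. Safeguarded denominators are also used in stochastic optimization [8,9], where they keep the steps bounded.

At $\rho_n=4$, the safeguard has another role. If $g_n\neq0$, then
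$$x_n-\gamma_ng_n=(1-\kappa_n)x_n+\kappa_n\tilde x_n,\qquad \kappa_n=\frac{\|g_n\|^2}{\|g_n\|^2+\theta_n},\tag{1}$$
where $\tilde x_n=x_n-4f_ng_n/\|g_n\|^2$ is the reflection of $x_n$ in a hyperplane separating it from $\Omega$. The safeguard is the only damping of this reflection. **For which $\theta_n$ is that damping enough?**

The Krasnosel'skii–Mann iteration of a nonexpansive map with a fixed point converges weakly when $\sum\kappa_n(1-\kappa_n)=\infty$ [10]. This suggests the answer $\sum\theta_n=\infty$. We show that this answer is right in finite dimensions and wrong in Hilbert spaces. Put
$$S_n=\sum_{k=1}^n\frac1{\theta_k},\qquad \omega_n=\theta_n^2S_n.$$
For $\rho_n\equiv4$ and nonincreasing $\theta_n$, the following conditions are necessary and sufficient for weak convergence of Algorithm 1 to a solution from every starting point.

| Class of problems | Exact condition | Result |
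|---|---|---|
| SVIP, $\dim H_1<\infty$, $\inf\beta_n>0$ | $\sum\theta_n=\infty$ | Theorem 2 |
| SFP in Hilbert spaces | $\inf\omega_n>0$ | Theorem 5 |
| SVIP in Hilbert spaces, all $\{\beta_n\}$ with $\inf\beta_n>0$ | $\inf\theta_n>0$ | Theorem 3 |

The middle row is the main result. It shows that $\theta_n\sim1/n$ works for every SFP, whereas $\theta_n\sim1/(n\log n)$ works in every finite dimension and fails in $\ell^2$. Theorem 4 treats Algorithm 2. To our knowledge, the endpoint has not previously been studied for this stepsize.

Our infinite-dimensional examples move the iterate through successive new coordinates, an idea familiar from Hundal's example [11]. There, convergence in norm fails. Here, weak convergence fails as well.

## 2. Preliminaries

Throughout, $L=\|A\|^2$ and
$$\inf\beta_n>0,\qquad 0<\theta_n<1,\qquad 0<\underline\rho\le\rho_n\le4.\tag{2}$$
We use the following facts from [12]. Resolvents and their complements are firmly nonexpansive. Maximal monotone graphs are sequentially closed in the weak $\times$ strong topology. Every monotone set has a maximal monotone extension.

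**Lemma 1** ([12], Chapter 5). *Suppose that $\|x_n-z\|$ is nonincreasing for each $z\in\Omega$. If all weak cluster points of $\{x_n\}$ lie in $\Omega$, then it converges weakly. If one strong cluster point lies in $\Omega$, then it converges strongly.*

**Lemma 2** ([13]). *Let $d_n\ge0$ satisfy $d_{n+1}\le(1-\alpha_n)d_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $d_n\to0$.*

The next estimate is that of [6], except that we keep the term $\theta_n\gamma_n^2$. Write $s_n=x_n-\gamma_ng_n-w_n$.

**Lemma 3.** *For $z\in\Omega$,*
$$\|w_n-z\|^2\le\|x_n-z\|^2-\theta_n\gamma_n^2-\|s_n\|^2,\tag{3}$$
$$\frac{\underline\rho f_n}{2Lf_n+\theta_n}\le\gamma_n\le\frac{4f_n}{\theta_n}.\tag{4}$$
*If $\gamma_n\to0$ and $s_n\to0$ along a subsequence, then along it $w_n-x_n\to0$ and all weak cluster points of $x_n$ lie in $\Omega$.*

**Proof.** Firm nonexpansiveness gives $\langle g_n,x_n-z\rangle\ge2f_n$. Since $\gamma_n^2\|g_n\|^2=\rho_n\gamma_nf_n-\theta_n\gamma_n^2$, we obtain
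$$\|w_n-z\|^2+\|s_n\|^2\le\|x_n-\gamma_ng_n-z\|^2\le\|x_n-z\|^2-(4-\rho_n)\gamma_nf_n-\theta_n\gamma_n^2.$$
This proves (3), and (4) follows from $\|g_n\|^2\le2Lf_n$.

Along the given subsequence, (4) yields $r_n\to0$. Hence $w_n-x_n=-\gamma_ng_n-s_n\to0$. Now pass to the limit in $s_n/\beta_n\in B_1w_n$ and $r_n/\beta_n\in B_2(Ax_n-r_n)$. □

Most of our examples use the model
$$H_2=H_1\times\mathbb R,\qquad Ax=(x,0),\qquad B_1=0,\qquad\rho_n\equiv4.\tag{5}$$
If $J^{B_2}_{\beta_n}Ax_n=(p_n,\lambda_n)$ and $x_n=p_n+\lambda_na_n$, then $r_n=\lambda_n(a_n,-1)$ and
$$w_n=x_n-\gamma_n\lambda_na_n,\qquad\gamma_n=\frac{2\lambda_n^2(1+\|a_n\|^2)}{\lambda_n^2\|a_n\|^2+\theta_n}.\tag{6}$$
We call the step *homogeneous* if $\lambda_n=\langle a_n,p_n\rangle$, that is, $\lambda_n=\langle a_n,x_n\rangle/(1+\|a_n\|^2)$. For a homogeneous step with $\lambda_n>0$, the point $\tilde x_n$ in (1) is the reflection of $x_n$ in $a_n^\perp$, and
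$$\|w_n\|^2=\|x_n\|^2-\theta_n\gamma_n^2.\tag{7}$$
Equation (7) also holds trivially if $\lambda_n=0$.

For a continuous convex function $\sigma:H_1\to\mathbb R$, *the problem of $\sigma$* is the SFP (5) with $C=H_1$ and $Q=\operatorname{epi}\sigma$. Its solution set is $\{\sigma\le0\}$. Minimizing $\|x-p\|^2+\max\{\sigma(p),0\}^2$ over $p$ shows that
$$P_QAx=(p,\lambda)\iff\lambda=\max\{\sigma(p),0\}\ \text{ and }\ x=p+\lambda a\text{ for some }a\in\partial\sigma(p).\tag{8}$$
If $\sigma$ is sublinear, every step with $\lambda_n>0$ is homogeneous.

Finally, fix an orthonormal family $e_0,e_1,e_2,\dots,e_1',e_2',\dots$ in $\ell^2$ and put $v_j=(e_0+\sqrt8\,e_j')/3$. These unit vectors are orthogonal to every $e_i$ with $i\ge1$. Moreover, $\langle e_0,v_j\rangle=1/3$, and $\langle v_i,v_j\rangle=1/9$ for $i\ne j$.

## 3. Weak Convergence Results

**Theorem 2.** *Assume (2).*

*(i) If $\dim H_1<\infty$ and $\sum\theta_n=\infty$, then Algorithm 1 converges to a point of $\Omega$.*

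*(ii) If $\rho_n\equiv4$ and $\sum\theta_n<\infty$, this conclusion fails for an SFP on the real line and a suitable $x_1$.*

**Proof.** (i) By (3), $\{x_n\}$ is bounded and $\sum\theta_n(\gamma_n^2+\|s_n\|^2)<\infty$. Thus $\gamma_n\to0$ and $s_n\to0$ along a subsequence. Apply Lemmas 3 and 1.

(ii) Take $A=I$, $C=\mathbb R$ and $Q=\{0\}$. Then $\gamma_n<2$ and $x_{n+1}^2=x_n^2-\theta_n\gamma_n^2$. If $x_1^2>4\sum\theta_n$, the iterates stay away from $\Omega=\{0\}$. □

In the same example, any constant $\rho_n>4$ gives unbounded iterates for large $x_1$. Hence the range in (2) cannot be enlarged.

**Theorem 3.** *Assume (2).*

*(i) If $\inf\theta_n>0$, then Algorithm 1 converges weakly to a point of $\Omega$.*

*(ii) If $\rho_n\equiv4$ and $\theta_n\to0$, there are an SVIP with $H_1=\ell^2$, parameters $1\le\beta_n\uparrow\infty$ and a starting point for which Algorithm 1 does not converge weakly.*

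**Proof.** (i) By (3), $\gamma_n\to0$ and $s_n\to0$. Apply Lemmas 3 and 1.

(ii) We use (5), constructing the trajectory first and $B_2$ afterwards. It suffices to find a sequence of homogeneous steps (6) that does not converge weakly and satisfies
$$\lambda_n>0,\qquad\langle a_m,p_n\rangle<\lambda_n\quad(m<n).\tag{9}$$
Indeed, put $q_n=(p_n,\lambda_n)$ and $r_n=\lambda_n(a_n,-1)$. Then $\langle r_n,q_n\rangle=0$, and $\langle r_m,q_m-q_n\rangle>0$ for $m<n$. Choose $1\le\beta_n\uparrow\infty$ inductively so that
$$\langle r_m/\beta_m-r_n/\beta_n,q_m-q_n\rangle\ge0\qquad(m<n).$$
The pairs $(q_n,r_n/\beta_n)$ and $(0,0)$ form a monotone set. Any maximal monotone extension $B_2$ gives $0\in\Omega$ and $J^{B_2}_{\beta_n}Ax_n=q_n$.

Start at $x_1=e_1$. We use two kinds of step, both with $1/2\le\|x_n\|\le1$.

*Waiting.* If $x_n$ is a positive multiple of $e_j$, take $a_n=\tau_ne_j$ with $0<\tau_n<1/6$. Then $p_n=x_n/(1+\tau_n^2)$, $\lambda_n=\tau_n\|p_n\|$, and $x_{n+1}=(1-2\kappa_n)x_n$ with $\kappa_n\le\tau_n^4/\theta_n$.

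*Jumping.* Let $d\perp x_n$ be a unit vector and suppose $\theta_n<1/288$. Take $a_n=x_n-\varrho d$ with $0\le\varrho\le\|x_n\|$. Then $1/6\le\lambda_n\le1/2$ and $\|a_n\|\ge1/2$, so $1-144\theta_n\le\kappa_n<1$. By the intermediate value theorem, we can choose $\varrho>0$ with $\varrho^2=(2\kappa_n-1)\|x_n\|^2$. This gives
$$x_{n+1}=\varrho d,\qquad p_n=(1-\lambda_n)x_n+\lambda_nx_{n+1},\qquad\|x_n\|^2-\|x_{n+1}\|^2\le288\theta_n.$$

In stage $j$, we wait on the ray of $e_j$, with strictly increasing $\tau_n$. We then jump to the ray of $v_j$, and next to the ray of $e_{j+1}$. By waiting long enough, with small enough $\tau_n$, we make the decrease of $\|x_n\|^2$ in this stage at most $2^{-j-1}$. The norms therefore stay in $[1/2,1]$.

To check (9), first let $m$ be a waiting step. If $n$ is a waiting step of the same stage, use $\tau_m<\tau_n$. If it is a waiting step of a later stage, then $\langle a_m,p_n\rangle=0$. If it is a jump, then $\langle a_m,p_n\rangle<1/6\le\lambda_n$.

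Now let $m$ be a jump. Then $a_m=x_m-x_{m+1}$, so $\langle a_m,p_n\rangle\le\langle x_m,p_n\rangle$. The right side is zero if $n$ is a waiting step, and at most $1/9$ if $n$ is a jump. This proves (9).

Finally, $\langle e_0,x_n\rangle$ is zero infinitely often and at least $1/6$ infinitely often. □

## 4. Strong Convergence Result

For Algorithm 2, the safeguard competes with the anchor.

**Theorem 4.** *Assume (2).*

*(i) If $\sum\alpha_n=\infty$ and $\alpha_n/\theta_n\to0$, then Algorithm 2 converges strongly to $P_\Omega u$.*

*(ii) If $\rho_n\equiv4$, $\alpha_n\le10^{-3}$ and $K=\sup\theta_n/\alpha_n<\infty$, there are an SFP with $H_1=\mathbb R^2$ and points $u,x_1$ for which Algorithm 2 satisfies $\inf_n\operatorname{dist}(x_n,\Omega)>0$.*

**Proof.** (i) Put $z=P_\Omega u$. By (3), $\|x_n-z\|\le\max\{\|x_1-z\|,\|u-z\|\}$ and
$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+\alpha_nb_n,$$
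where
$$b_n=2\langle u-z,x_{n+1}-z\rangle-\frac{1-\alpha_n}{\alpha_n}\big(\theta_n\gamma_n^2+\|s_n\|^2\big).$$
Suppose that $b_n\ge c>0$ along a subsequence. There $\theta_n\gamma_n^2+\|s_n\|^2=O(\alpha_n)$, so $\gamma_n\to0$ and $s_n\to0$. By Lemma 3, along this subsequence $x_{n+1}-x_n\to0$ and all weak cluster points lie in $\Omega$. Hence $\limsup\langle u-z,x_{n+1}-z\rangle\le0$ along it, a contradiction. Lemma 2 now applies.

(ii) Let $\delta=1/100$ and $U=1200\sqrt K$. Take $u=(0,U)$ and the problem of
$$\sigma(t,h)=\max\{|t|,\ |t|/2+\delta h\}.$$
Here $\Omega=\{0\}\times(-\infty,0]$, so it suffices to prove the invariance of
$$D=\{x=(t,h):\delta h\le|t|\le10\delta h,\ U/2\le\|x\|\le U\}.$$
Note that $h\ge0.9\|x\|$ whenever $|t|\le10\delta h$.

Let $x_n=(t,h)\in D$, with $t>0$ by symmetry. In (8), the first coordinate of $p_n$ cannot be negative, and its vanishing would force $t\le\delta h/2$. Thus $a_n$ lies on the segment from $(1,0)$ to $(1/2,\delta)$. Substitution in (8) gives $a_n=(1,0)$ if $t\ge4\delta h$, and $a_n=(1/2,\delta)$ if $t\le2\delta h$.

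Reflection in $a_n^\perp$ increases the angle with the positive $h$-axis by $2\arg a_n\in[0,2\arctan2\delta]$. In each of the three ranges of $t/h$, the point $\tilde x_n=(\tilde t,\tilde h)$ therefore satisfies
$$2\delta\tilde h\le|\tilde t|\le10\delta\tilde h.$$

By (1), $x_{n+1}$ is a convex combination of $u$, $x_n$ and $\tilde x_n$. It thus satisfies both upper bounds in the definition of $D$.

Next, $\|g_n\|\ge t/5\ge U/1200$, so $1-\kappa_n\le\alpha_n$. Consequently $\|x_{n+1}-\tilde x_n\|\le4\alpha_nU\le0.004U$. Since $|\tilde t|-\delta\tilde h\ge0.0045U$, the bound $|t|\ge\delta h$ is preserved.

Finally, $\gamma_n\le10$, so (7) gives $\|w_n\|\ge U/2-0.001\alpha_nU$. Taking the inner product of $x_{n+1}$ with $w_n/\|w_n\|$, we obtain
$$\|x_{n+1}\|\ge(1-\alpha_n)\|w_n\|+0.9\alpha_nU\ge U/2.\qquad\square$$

## 5. Split Feasibility Problem

For the SFP, $f_n=f(x_n)$ and $g_n=\nabla f(x_n)$, where $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$ is convex with $L$-Lipschitz gradient.

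**Theorem 5.** *Assume (2), and let $\{\theta_n\}$ be nonincreasing.*

*(i) If $\inf\omega_n>0$, then for every SFP, Algorithm 1 converges weakly to a point of $\Omega$, and $f(x_n)=o(S_n^{-1/2})$.*

*(ii) If $\inf\omega_n=0$ and $\rho_n\equiv4$, there are an SFP and a starting point for which Algorithm 1 does not converge weakly to a point of $\Omega$. If also $\sum\theta_n=\infty$, one can take $C=H_1=\ell^2$ and $A$ an isometric embedding, with $\{x_n\}$ having no weak limit.*

**Proof of (i).** Fix $0<c\le\sqrt{\inf\omega_n}/(2L)$. Suppose that $f_n\ge F:=c/\sqrt{S_n}$ for some $n$. For $k\le n$ we have $2LF\le\theta_n\le\theta_k$.

We claim that $f_k\ge F$ for $2\le k\le n$. If $f_k<F$ with $2\le k<n$, then $\gamma_k\le2/L$ by (4). Since $x_k\in C$, the descent property of the projected gradient step gives $f_{k+1}\le f_k<F$. Repeating this gives $f_n<F$, a contradiction.

By the claim and (4), $\gamma_k\ge\underline\rho F/(2\theta_k)$ for $2\le k\le n$. Hence, for $2\le N\le n$,
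$$\sum_{k=N}^n\theta_k\gamma_k^2\ge\frac{\underline\rho^2c^2}{4}\Big(1-\frac{S_{N-1}}{S_n}\Big).$$
If there were infinitely many such $n$, every tail of $\sum\theta_k\gamma_k^2$ would be at least $\underline\rho^2c^2/4$, contrary to (3).

As $c$ is arbitrarily small, $\sqrt{S_n}f_n\to0$. All weak cluster points therefore lie in $C\cap\{f=0\}=\Omega$, and Lemma 1 applies. □

For (ii), Theorem 2(ii) settles the case $\sum\theta_n<\infty$. In the rest of this section we assume that
$$\rho_n\equiv4,\qquad\theta_n\text{ is nonincreasing},\qquad\sum\theta_n=\infty,\qquad\inf\omega_n=0.\tag{10}$$
We first find long intervals on which the safeguard changes by at most a factor of two.

**Lemma 4.** *Assume (10) and put $W_n=\lceil\theta_n^{-2/3}\rceil$. There is a subsequence along which $\omega_n\to0$, $\theta_n\to0$ and $\theta_{n+W_n}\ge\theta_n/2$.*

**Proof.** Note that $\theta_n\le\omega_n$. Start from an index $n_0$ with $\omega_{n_0}$ small. As long as the desired inequality fails at $n_i$, put $n_{i+1}=n_i+W_{n_i}$. Then $\theta_{n_i}\le2^{-i}\theta_{n_0}$ and
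$$\sum_{n_i\le k<n_{i+1}}\theta_k\le2\theta_{n_i}^{1/3}\le2\cdot2^{-i/3}\omega_{n_0}^{1/3}.$$
Since $\sum\theta_k=\infty$, the procedure stops at some $n$. By monotonicity,
$$\omega_n\le\omega_{n_0}+\sum_{n_0<k\le n}\theta_k\le\omega_{n_0}+10\,\omega_{n_0}^{1/3}.\qquad\square$$

The next lemma is the core of the construction. The iterate stays almost at rest until the safeguard is much smaller than $f$. It then oscillates with increasing amplitude, and returns exactly to its original axis with almost no loss of norm.

**Lemma 5.** *Assume (10). Let $m\ge1$, $b\in[1/4,1/2]$ and $\eta>0$. There are $M>m$ and a convex function $\sigma$ on $\mathbb R^2$ with*
$$\sigma(t,h)\le|t|+\eta\max\{h,0\}\tag{11}$$
*and the following properties. Run Algorithm 1 on the problem of $\sigma$, starting at index $m$ from $x_m=(0,b)$. Write $x_k=(t_k,h_k)$, $P_QAx_k=(p_k,\lambda_k)$ and $p_k=(t_k',h_k')$. Then:*

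*(a) $\lambda_k>0$, $|t_k'|\le3\lambda_k$ and $\|p_k\|\le b$ for $m\le k<M$;*

*(b) $|t_k|\ge b/2$ for some $k\in(m,M)$;*

*(c) $t_M=0$, $h_M<0$ and $b^2-\eta\le h_M^2\le b^2$.*

**Proof.** Take $n>m$ sufficiently far along the subsequence of Lemma 4. Put
$$\theta=\theta_n,\qquad W=W_n,\qquad\varepsilon=100\sqrt\theta.$$
The construction has a parameter $\xi\in[0,\varepsilon^4]$. All asymptotic estimates refer to $n\to\infty$ along the subsequence and are uniform in $\xi$ and $k$. In particular,
$$\varepsilon^4S_n=10^8\omega_n\to0,\qquad W\theta\to0,\qquad W\varepsilon\to\infty.$$

*Step 1: the steps $m\le k\le n$.* Let $a=2\varepsilon(-\sin\xi,\cos\xi)$. For these steps, use the problem of the affine function
$$\phi(x)=\varepsilon b+\langle a,x-x_m\rangle.$$
The iterates move along the ray from $x_m$ in direction $-a$. While $\phi(x_k)>0$, we have $\lambda_k=\phi(x_k)/(1+4\varepsilon^2)\le\varepsilon/2$, and (6) gives $\|x_{k+1}-x_k\|\le\varepsilon^4/\theta_k$. By induction, the total displacement is at most $\varepsilon^4S_n=o(1)$ and $\phi$ stays positive. Hence
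$$\lambda_k=(1+o(1))\varepsilon b,\qquad p_k=(0,b)+o(1),\qquad0\le t_k'\le\varepsilon^4.\tag{12}$$
Since $\phi(p_k)=\lambda_k$ decreases, the points $p_k$ also advance along the ray.

By (6), $\gamma_n=(2+o(1))10^4b^2\ge1000$. From $x_{n+1}=p_n-(\gamma_n-1)\lambda_na$ we obtain
$$t_{n+1}\ge\varepsilon^2\xi,\qquad h_{n+1}\le h_n'-\varepsilon^2.\tag{13}$$

*Step 2: the steps $n<k\le n+W$.* For these steps, use the problem of
$$\psi(t,h)=|t|+\delta h,\qquad\delta=\frac{\lambda_n-t_n'}{h_n'}=(1+o(1))\varepsilon.$$
By (8), there are two cases.

- **Case I:** $(1+\delta^2)|t_k|<\delta h_k$. Then $\lambda_k=\delta h_k/(1+\delta^2)$, $a_k=(t_k/\lambda_k,\delta)$ and $t_k'=0$.
- **Case II:** otherwise. Then $\lambda_k=\max\{|t_k|+\delta h_k,0\}/(2+\delta^2)$, $a_k=(\operatorname{sgn}t_k,\delta)$ and $|t_k'|=|t_k|-\lambda_k$.

The quantities $\lambda_k$ and $\lambda_ka_k$ are continuous in $(x_k,\delta)$. Thus all the iterates depend continuously on $\xi$.

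In Case I, $\gamma_k\le2+2\lambda_k^2/\theta_k=O(1)$, because $\theta_k\ge\theta/2$ and the norms do not increase. In Case II, $\gamma_k\le4$, and if $\lambda_k>0$ then
$$\gamma_k\lambda_k=\frac{2(|t_k|+\delta h_k)}{1+\delta^2+\theta_k/\lambda_k^2}.\tag{14}$$
By (7), the total decrease of $\|x_k\|^2$ in these steps is $O(W\theta)$. Throughout this phase, therefore,
$$\|x_k\|=b+o(1),\qquad0\le h_k-h_{k+1}=\delta\gamma_k\lambda_k=O(\varepsilon).\tag{15}$$

*Step 3: both phases belong to one problem.* Let $\sigma=\max\{\phi,\psi\}$. It satisfies (11) once $2\varepsilon\le\eta$. The difference $\Delta=\phi-\psi$ has the form
$$\Delta(t,h)=\text{const}-2\varepsilon t\sin\xi-|t|+(2\varepsilon\cos\xi-\delta)h.$$
The coefficient of $h$ is at least $\varepsilon/2$, and $\Delta(p_n)=0$ by the choice of $\delta$.

For $k\le n$ we have $0\le t_k'\le t_n'$ and $h_k'\ge h_n'$, so $\Delta(p_k)\ge0$. For $k>n$ we have $h_k'\le h_{n+1}$, so (12) and (13) give
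$$\Delta(p_k)\le\Delta(0,h_k')\le2t_n'-\varepsilon^3/2<0.$$
At each $p_k$, the function used in that step thus attains the maximum defining $\sigma$. By (8), the whole trajectory is generated by the problem of $\sigma$. Since $\sigma(0)\le0$, (3) and nonexpansiveness of $P_Q$ give $\|p_k\|\le\|x_k\|\le b$.

*Step 4: sign changes.* Call a step $k\in(n,n+W]$ a *flip* if $t_kt_{k+1}<0$. We claim the following.

- **(A)** If $h_k\ge b/2$ and $t_k\ne0$, then $k$ is a flip and $|t_{k+1}|\ge\min\{2|t_k|,\,|t_k|+\varepsilon/5\}$.
- **(B)** If $|h_k|<b/2$, then $|t_k|\ge b/2$. If $k$ is also a flip, then $h_k-h_{k+1}\ge\varepsilon/10$.
- **(C)** If $h_k\le-b/2$ and $k$ is a flip, then $|t_{k+1}|\le|t_k|-\varepsilon/5$.

For (A), in both cases $\lambda_k\ge\delta h_k/(1+\delta^2)\ge\varepsilon/10=10\sqrt\theta$. In Case I, (6) and $\|a_k\|^2\le1+\delta^2$ give $\gamma_k\ge3$, while $t_{k+1}=(1-\gamma_k)t_k$. In Case II, the numerator in (14) is at most $5\lambda_k$, so
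$$\gamma_k\lambda_k\ge2|t_k|+2\delta h_k-5\delta^2\lambda_k-5\theta/\lambda_k\ge2|t_k|+\varepsilon/5.$$
Here we used $h_k\ge1/8$, $\lambda_k\le1$ and $5\theta/\lambda_k\le\varepsilon/200$. This proves (A).

Claim (B) follows from (15), since a flip requires $\gamma_k\lambda_k>|t_k|$. For (C), Case II applies, and (14) gives $|t_{k+1}|=\gamma_k\lambda_k-|t_k|\le|t_k|+2\delta h_k$.

*Step 5: the choice of $\xi$.* For $\xi=0$, all $t_k$ vanish, so (15) forces $h_k>b/2$ throughout. By continuity, (13) and (A), all $W$ steps are flips when $\xi>0$ is sufficiently small.

For $\xi=\varepsilon^4$, they cannot all be flips. Suppose they were. Since $h_k$ is nonincreasing, the ranges (A), (B) and (C) occur consecutively. As $|t_{n+1}|\ge\varepsilon^6$ and $\|x_k\|\le1$, each range contains $O(1/\varepsilon)$ steps. This contradicts $W\varepsilon\to\infty$.

Let $\xi>0$ be the infimum of the positive parameters for which some step is not a flip. Being a flip is an open condition, so some step is not a flip at this value. By continuity, $t_kt_{k+1}\le0$ for all $W$ steps. Since $t_{n+1}>0$, there is a first index $M\in(n+1,n+W+1]$ with $t_M=0$.

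By (A), $h_{M-1}<b/2$. Then (15) gives $h_M=-b+o(1)$, proving (c). The coordinate $h_k$ moves in steps of size $O(\varepsilon)$, so it visits $(-b/2,b/2)$, and (B) gives (b).

For $k\le n$, (a) follows from (12). For $n<k<M$, we have $\gamma_k\lambda_k\ge|t_k|>0$. Hence either $t_k'=0$, or Case II holds and $|t_k'|\le(\gamma_k-1)\lambda_k\le3\lambda_k$. This proves (a). □

**Proof of Theorem 5(ii).** We join infinitely many of these trajectories in $\ell^2$. Put $y_1=e_1$ and $m_1=1$. Suppose that $m_j$ and $y_j\in\operatorname{span}\{e_1,\dots,e_j\}$ are given, with $1/2\le\|y_j\|\le1$. Set
$$b_j=\frac{\|y_j\|}2,\qquad c_j=\frac{y_j}{2\|y_j\|}-\frac{\sqrt3}2e_{j+1},\qquad E_j(t,h)=y_j+tv_j+(h-b_j)c_j.$$
The vectors $v_j,c_j$ are orthonormal, and
$$\langle v_j,E_j(t,h)\rangle=t,\quad\langle c_j,E_j(t,h)\rangle=h,\quad\|E_j(t,h)\|^2=\|y_j\|^2-b_j^2+t^2+h^2.\tag{16}$$

Choose $0<\eta_j\le2^{-j-1}$ with $\eta_j\le\lambda_k/2$ for all $k<m_j$. Apply Lemma 5 with $(m_j,b_j,\eta_j)$ to obtain a function $\sigma_j$ and an index $M=m_{j+1}$. Put $y_{j+1}=E_j(0,h_M)$. By (c) and (16),
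$$\|y_j\|^2-\eta_j\le\|y_{j+1}\|^2\le\|y_j\|^2,$$
so the construction continues indefinitely.

Define
$$\bar\sigma_j(x)=\sigma_j(\langle v_j,x\rangle,\langle c_j,x\rangle),\qquad\sigma=\sup_j\bar\sigma_j.$$
By (11), $\sigma(x)\le2\|x\|$. Thus $\sigma$ is convex and continuous, and $0$ solves its problem.

We show that the stages do not interfere. For $|h|\le b_j$, the point $E_j(t,h)$ is a positive multiple of $y_j$ plus a combination of $e_{j+1}$ and $v_j$. Both of these vectors are orthogonal to $c_i$ for $i<j$. Since $\langle c_i,y_{i+1}\rangle<0$ by (c), induction on $j$ gives
$$\langle c_i,E_j(t,h)\rangle<0\qquad(i<j,\ |h|\le b_j).\tag{17}$$

Let $m_j\le k<m_{j+1}$ and $p=E_j(p_k)$. Then $\|p\|\le1$ and $\bar\sigma_j(p)=\lambda_k$. For $i\ne j$, (11) and (a) give
$$\bar\sigma_i(p)\le\frac{|t_k'|}9+\eta_i\max\{\langle c_i,p\rangle,0\}\le\frac{\lambda_k}3+\frac{\lambda_k}2<\lambda_k.$$
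Here we used (17) for $i<j$ and the choice of $\eta_i$ for $i>j$.

Consequently $\sigma(p)=\lambda_k$. Moreover, the planar subgradient $a_k=(a_{k,1},a_{k,2})$ gives the subgradient $a_{k,1}v_j+a_{k,2}c_j\in\partial\sigma(p)$, which has the same norm. By (8) and (6), Algorithm 1 for the problem of $\sigma$, started at $e_1$, follows the images under $E_1,E_2,\dots$ of the planar trajectories.

Along this sequence, $\langle e_0,x_k\rangle=t_k/3$. This is zero at every $k=m_j$. By (b), its absolute value is at least $1/24$ at some index of every stage. Hence the sequence has no weak limit. □

## 6. Examples

Let $\rho_n\equiv4$ and consider Algorithm 1.

**Example 1.** Let $\theta_n=(n+1)^{-p}$ with $p>0$. Then $S_n\asymp n^{1+p}$ and $\omega_n\asymp n^{1-p}$. Weak convergence to a solution holds for every SFP exactly when $p\le1$, and then $f(x_n)=o(n^{-(1+p)/2})$. The decay $n^{-5}$, used with $\rho_n<4$ in the experiments of [6], fails at the endpoint even on the real line.

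For $p=1$, we obtain $f(x_n)=o(1/n)$ along the whole sequence, without knowledge of $\|A\|$. This is an asymptotic statement for each fixed problem. The $O(1/n)$ bounds for Polyak's stepsize in [14,15] are uniform, but concern the best iterate.

**Example 2.** Let $\theta_n=1/((n+2)\log(n+2))$. Then $\sum\theta_n=\infty$ and $\omega_n\sim1/(2\log n)$. The algorithm solves every finite-dimensional SVIP, but has no weak limit for some SFP in $\ell^2$.

**Example 3.** Enlarging the safeguard can destroy convergence. Fix $p\in(1/2,1]$ and let $\theta_n=(n_j+1)^{-p}$ for $n_j\le n<n_{j+1}$, where $n_1=1$. This sequence is at least the admissible sequence $(n+1)^{-p}$. However,
$$\omega_{n_j}\le n_j^{1-2p}(n_{j-1}+1)^p+n_j^{-p}\to0$$
if $n_j$ grows fast enough, so Theorem 5(ii) applies.

## 7. Conclusions

The safeguard in the stepsize of [6] can replace the usual gap between $\rho_n$ and $4$. For nonincreasing safeguards, we have found the exact requirement in three classes of problems, and the three conditions are different.

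One intermediate case is not settled here, namely the general SVIP in Hilbert spaces with bounded resolvent parameters. For that class, $\inf\omega_n>0$ is necessary and $\inf\theta_n>0$ is sufficient, but we do not know the exact condition.
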